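# Breakdown of E-ROBOT: the maximum bias curve of a robust Schrödinger bridge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Entropic-regularized robust optimal transport (E-ROBOT) truncates the distance cost at $2\lambda$ and adds an entropy penalty of strength $\varepsilon$. We ask how far a fraction $\eta$ of corrupted data can move its transport plan. With $h(b)=b\,\operatorname{artanh}b$, we prove that the worst-case change in total variation is
$$h^{-1}\Big(\frac{\eta}{4}\ln\big(1+\eta^{3}e^{4\lambda/\varepsilon}\big)\Big),$$
up to an error of at most $6\sqrt\eta$, for all $\eta,\lambda,\varepsilon$ and in every dimension. As $\lambda/\varepsilon\to\infty$, the contamination needed to change a fraction $b$ of the plan is therefore asymptotic to $(\varepsilon/\lambda)\,b\,\operatorname{artanh}b$. Outlier detection behaves differently: the part of the plan that flags outliers moves by at most $2\eta$, whatever the tuning. The gap is as large as possible. Once $\eta\gg\varepsilon/\lambda$, one remote outlier can be detected almost perfectly and still reverse the displacement of almost every clean point.

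## 1 Introduction

### 1.1 Related work

Robust optimal transport (ROBOT) goes back to Mukherjee et al. (2021), who showed that allowing a total variation perturbation of the source amounts to truncating the cost. Ma et al. (2025) developed its statistical theory. La Vecchia and Liu (2025) combined it with the Schrödinger bridge problem and called the result E-ROBOT.

Truncation evidently limits the effect of an outlier on the optimal *value*. However, colour transfer, barycenters and gradient flows depend on the optimal *plan*, and La Vecchia and Liu support its robustness by experiments. An outlier uses up target mass however far away it lies. The clean points that it displaces then displace others, and a bound on the cost does not say where this process stops.

Since Huber (1964), such effects have been measured by the maximum bias over a contamination neighbourhood. For unregularized transport maps, González-Sanz and Avella Medina (2026) study breakdown points, and González-Sanz et al. (2026) study influence functions. Ke and Avella Medina (2026) consider the least contamination that produces a prescribed deviation, which is the type of breakdown point used here.

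There is also a large literature on the stability of entropic transport. For bounded costs, Lipschitz estimates appear in Luise et al. (2019), Carlier and Laborde (2020), Deligiannidis et al. (2024) and Debouchage et al. (2026). Their constants are typically exponential: the Wasserstein estimate of Deligiannidis et al. contains the factor $e^{17\|c\|_\infty/\varepsilon}$. Nutz and Wiesel (2023) prove qualitative stability in total variation. Divol et al. (2024) and Chiarini et al. (2024) obtain polynomial constants for Wasserstein perturbations, which do not cover arbitrarily remote outliers.

The closest result is due to Eckstein and Nutz (2022). Their Theorem 3.11, read with the comment that follows it and with Remark 3.14, bounds the change of the plan by
$$\eta+\sqrt{\lambda\eta/\varepsilon}.\tag{1}$$
This bound is one-sided, it is vacuous for $\eta\ge\varepsilon/\lambda$, and it does not distinguish detection from transport.

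### 1.2 Contributions and a preview of the results

After recalling the framework in §2, we obtain three results in §3.

- **Detection is stable.** The flagged part of the plan is a Lipschitz function of the source, with constant $2$ for all $\lambda$ and $\varepsilon$ (Theorem 2).
- **The maximum bias has an explicit form.** Theorem 3 gives matching upper and lower bounds, including the leading constant. It identifies the range in which (1) is asymptotically attained and improves on (1) at both ends of that range. Corollary 5 deduces the exact asymptotic breakdown point.
- **Detection does not protect transport.** One remote outlier can cause total breakdown as soon as $\lambda\eta/\varepsilon\to\infty$ (Theorem 6).

As a preview, take $\lambda=20$ and $\varepsilon=0.01$, the values used for colour transfer by La Vecchia and Liu. Corrupting $0.1\%$ of the source changes the flagged part by at most $0.2\%$. For suitable marginals, it changes more than $77\%$ of the whole plan. Further values are in §4 and open questions in §5. Appendix A contains the proofs.

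Several ingredients have classical origins. Cutting along level sets of a potential is standard for electrical flows; see Kelner and Maymounkov (2011). The use of cross-ratios for positive kernels goes back to Birkhoff (1957). The function $h$ arises in the sharp comparison of total variation with symmetrized relative entropy (Gilardoni, 2006). Our examples are entropic versions of the alternating paths of matching theory.

## 2 E-ROBOT, outlier flags, and maximum bias

### 2.1 E-ROBOT

Fix $\lambda,\varepsilon>0$ and set
$$c_\lambda(x,y)=\min\{\|x-y\|,2\lambda\},\qquad k=e^{-c_\lambda/\varepsilon},\qquad L=2\lambda/\varepsilon,\qquad \kappa=e^{-L},$$
so that $\kappa\le k\le1$. For $\mu,\nu\in\mathcal P(\mathbb R^d)$, the E-ROBOT plan $\pi_{\mu,\nu}$ minimizes
$$\int c_\lambda\,d\pi+\varepsilon H(\pi\,\|\,\mu\otimes\nu)$$
over the couplings of $\mu$ and $\nu$, where $H$ is relative entropy. We need one result from the literature, which holds for every bounded measurable cost.

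**Proposition 1** (Nutz, 2022, Theorem 4.2). *The minimizer exists, is unique, and has the form*
$$\pi_{\mu,\nu}=k\;\xi\otimes\zeta,\qquad \xi=e^{\varphi}\mu,\quad\zeta=e^{\psi}\nu,\tag{2}$$
*with $\varphi,\psi$ measurable. Conversely, a coupling of this form is the minimizer.*

Since $\kappa\le k\le1$, the measures $\xi,\zeta$ are finite, and the marginal constraints show that $\varphi,\psi$ may be taken bounded. Moreover, any probability measure $k\,\xi\otimes\zeta$ is the E-ROBOT plan of its own marginals.

### 2.2 Outlier flags

ROBOT identifies outliers through the mass carried by
$$O=\{(x,y):\|x-y\|>2\lambda\};$$
see Mukherjee et al. (2021). We call $\pi|_O$ the *flagged part* of a plan $\pi$. For $(X,Y)\sim\pi$, the *outlier score* is $o(x)=\mathbb P\{(X,Y)\in O\mid X=x\}$. When $Y$ is integrable, the *barycentric map* is $T(x)=\mathbb E[Y\mid X=x]$.

### 2.3 Maximum bias

For a finite signed measure $\sigma$, let $|\sigma|$ be its variation measure and let $\|\sigma\|_{\rm TV}$ be half the total mass of $|\sigma|$. For $0<\eta\le1$, the *maximum bias* is
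$$B(\eta)=\sup\big\{\|\pi_{\mu',\nu}-\pi_{\mu,\nu}\|_{\rm TV}:\ \mu,\mu',\nu\in\mathcal P(\mathbb R^d),\ \|\mu'-\mu\|_{\rm TV}\le\eta\big\}.$$
This covers the replacement of a fraction $\eta$ of a sample by arbitrary points. Clearly $B$ is nondecreasing and $\eta\le B(\eta)\le1$. The *breakdown point at level* $b\in(0,1)$ is
$$\eta^*(b)=\inf\{\eta:B(\eta)\ge b\}.$$
Throughout, $\pi=\pi_{\mu,\nu}$ and $\pi'=\pi_{\mu',\nu}$, and primes mark the objects attached to $\pi'$.

## 3 Main results: robustness properties of the E-ROBOT plan

### 3.1 Outlier flags: uniform stability

On $O$ the kernel is constant, so the flagged part is the restriction of a product measure. This structure prevents the amplification of errors.

**Theorem 2.** *If $\|\mu'-\mu\|_{\rm TV}\le\eta$, then for all $\nu$, $\lambda$ and $\varepsilon$,*
$$\big\|\pi'|_O-\pi|_O\big\|_{\rm TV}\le2\eta,\qquad \int|o'-o|\,d(\mu\wedge\mu')\le6\eta .$$

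No separation between clean and anomalous points is assumed. The constant $2$ cannot be replaced by a number below $1$, as one sees by placing both sources far from $\nu$.

### 3.2 The maximum bias curve

The function $h(b)=b\,\operatorname{artanh}b$ is a convex increasing bijection from $[0,1)$ to $[0,\infty)$. Since $h(b)\ge b^2$, and $h(b)\le\frac43b^2$ for $b\le\frac12$, we have
$$\tfrac12\min\{1,\sqrt x\}\le h^{-1}(x)\le\sqrt x.\tag{3}$$
Define
$$\Lambda(\eta)=\ln\big(1+\eta^3e^{4\lambda/\varepsilon}\big),\qquad \beta(\eta)=h^{-1}\big(\eta\Lambda(\eta)/4\big).$$

Here is the idea behind these quantities. The difference $\pi'-\pi$ is exactly an electrical flow, and at most $\eta$ units of current cross each level of its potential. A large bias thus requires a current that passes through many levels. The floor $k\ge\kappa$ connects distant levels directly. As a result, all but $O(\sqrt\eta)$ of the flow lies in a window of logarithmic width $\Lambda(\eta)$. Within that window, equally spaced levels produce the largest bias.

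**Theorem 3.** *For every $d\ge1$, $\lambda,\varepsilon>0$ and $\eta\in(0,1]$,*
$$|B(\eta)-\beta(\eta)|\le6\sqrt\eta .$$

By (3), $B(\eta)/\beta(\eta)\to1$ whenever $\eta\to0$ and $\eta e^{4\lambda/(3\varepsilon)}\to\infty$. Thus (1) is asymptotically exact when $\eta\to0$, $\lambda\eta/\varepsilon\to0$ and $\ln(1/\eta)=o(\lambda/\varepsilon)$. For exponentially small contamination it is not. If $\eta=e^{-a\lambda/\varepsilon}$ with $0<a<4/3$, then as $\lambda/\varepsilon\to\infty$,
$$B(\eta)\sim\sqrt{(1-3a/4)\,\lambda\eta/\varepsilon}.$$

For still smaller $\eta$, the error term in Theorem 3 dominates. The same lemmas give the order of $B$ in that range too.

**Corollary 4.** *Up to absolute multiplicative constants, for all $d,\lambda,\varepsilon$ and $\eta$,*
$$B(\eta)\asymp\min\Big\{1,\sqrt{\eta\ln\big(1+\eta e^{4\lambda/(3\varepsilon)}\big)}\Big\}.$$

**Remark 1 (other costs).** The upper bounds use only $\kappa\le k\le1$. They hold for every measurable cost $c$ with values in $[0,2\lambda]$, with $O$ replaced by $\{c=2\lambda\}$.

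The lower bounds use finitely many points on a line. The map $x\mapsto2^{-1/2}\mathbf 1_{[x,x+2\lambda]}\in L^2(\mathbb R)$ turns $c_\lambda$ into a squared Hilbert distance. Hence Theorem 3 also describes the worst case, over all dimensions, for the quadratic cost on sets of squared diameter at most $2\lambda$.

**Remark 2 (Huber's model).** Let $B_H$ be the maximum bias when $\mu'$ must have the form $(1-\eta)\mu+\eta\rho$. Then $B/2\le B_H\le B$. Indeed, if $\|\mu'-\mu\|_{\rm TV}\le\eta$, the normalization of $\mu\vee\mu'$ is such a contamination of both $\mu$ and $\mu'$.

### 3.3 Breakdown point

At the scale $\eta\asymp\varepsilon/\lambda$, the curve has a nondegenerate limit.

**Corollary 5.** *As $\lambda/\varepsilon\to\infty$, for fixed $x>0$ and $b\in(0,1)$,*
$$B(x\varepsilon/\lambda)\to h^{-1}(x),\qquad \eta^*(b)\sim\frac{\varepsilon}{\lambda}\,b\,\operatorname{artanh}b .$$

The worst-case robustness of the plan is therefore governed by the ratio $\lambda/\varepsilon$. For fixed $\lambda$ it disappears as $\varepsilon\to0$, so truncation alone does not provide it.

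### 3.4 A single remote outlier

One might hope that breakdown requires contamination placed among the clean data, where it escapes detection. The next theorem rules this out.

**Theorem 6.** *Let $\eta\le1/2$, $\lambda$ and $\varepsilon$ vary so that $\lambda\eta/\varepsilon\to\infty$. There are finitely supported $\mu,\nu$ on a line with the following property. Let $z$ be any point at distance more than $2\lambda$ from both supports, and let $\mu'=(1-\eta)\mu+\eta\delta_z$. Then, uniformly in $z$:*

*(i) $o'(z)=1$, while $\int o\,d\mu$ and $\int o'\,d\mu$ are $O(\varepsilon^2/\lambda^2)$, hence negligible compared with $\eta$;*

*(ii) $\|\pi'-\pi\|_{\rm TV}\to1$;*

*(iii) $\lambda^{-1}\int\|T'-T\|\,d\mu\to4$.*

Unflagged displacements have length at most $2\lambda$, so (iii) is the largest change that they can produce. The growth condition is also sharp. If $\eta\to0$ and $\lambda\eta/\varepsilon\le x$, Theorem 3 gives $\limsup B(\eta)\le h^{-1}(x)<1$.

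## 4 Numerical illustrations

### 4.1 Size of the bias

The table evaluates the bounds of Theorems 2 and 3 for $\lambda/\varepsilon=2000$. The entries are worst cases over the marginals, and a particular data set may behave much better.

| $\eta$ | $\beta(\eta)$ | interval containing $B(\eta)$ | bound for the flagged part |
|---|---|---|---|
| $10^{-5}$ | 0.141 | [0.12, 0.16] | 0.00002 |
| $10^{-4}$ | 0.432 | [0.37, 0.50] | 0.0002 |
| $10^{-3}$ | 0.968 | [0.77, 1] | 0.002 |

### 4.2 Stopping the Sinkhorn algorithm

Each iterate of Algorithm 1 in La Vecchia and Liu (2025) has the form (2) and second marginal $\nu$. It is thus the E-ROBOT plan of a perturbed source. If its marginal error is $\eta$, it lies within $\beta(\eta)+6\sqrt\eta$ of the optimal plan, and its flagged part lies within $2\eta$ of the optimal one. The table can therefore also be read as a list of stopping guarantees.

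## 5 Conclusion and possible developments

E-ROBOT flags outliers stably for every tuning, whereas its plan can break down at contamination of order $\varepsilon/\lambda$. We mention three directions for further work.

(i) *Selection of $\lambda$ and $\varepsilon$.* La Vecchia and Liu ask for a joint selection rule. Corollary 5 supplies one sharp constraint. For small $\eta$, the largest ratio $\lambda/\varepsilon$ that guarantees bias at most $b$ is asymptotic to $b\,\operatorname{artanh}(b)/\eta$. The overall scale must still be chosen from the data.

(ii) *Remaining constants.* We have not determined the best constant in Theorem 2. For Huber's model, Remark 2 determines the maximum bias only within a factor of two.

(iii) *Regular marginals.* Our extremal examples are long chains of atoms. It would be useful to know which assumptions on $\mu$ and $\nu$ raise the breakdown point.

## Appendix A: Proofs

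### A.1 Preliminary lemmas

For the upper bounds on plans, we may assume that $\mu'\le C\mu$ for some finite $C$. Indeed, for $0<t<1$ the measure $\mu_t=(1-t)\mu+t\mu'$ dominates multiples of both $\mu$ and $\mu'$. It lies within $\eta$ of $\mu'$ and within $t$ of $\mu$. All our bounds vanish as the contamination tends to zero, so the triangle inequality and $t\downarrow0$ give the general case.

In Lemmas 7–10 we make this assumption and suppose $\|\mu'-\mu\|_{\rm TV}\le\eta$. Write $\pi=k\,\xi\otimes\zeta$ and $\pi'=k\,\xi'\otimes\zeta'$, and set
$$U(x)=\frac{d\xi'}{d\xi}(x),\qquad V(y)=\frac{d\zeta}{d\zeta'}(y).$$
Both functions are bounded and nonnegative, and $V$ is bounded away from zero. We have $\pi'=Uk\,\xi\otimes\zeta'$ and $\pi=Vk\,\xi\otimes\zeta'$. Define
$$\sigma=\pi'-\pi=(U-V)\,k\,\xi\otimes\zeta',\qquad \omega=|U-V|\;\xi\otimes\zeta'.$$
Then
$$\kappa\,\omega\le|\sigma|\le\omega.\tag{4}$$

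**Lemma 7 (cuts).** *If $g$ is nondecreasing with values in an interval of length one, then*
$$\int|g(U)-g(V)|\,d|\sigma|\le\eta .$$

*Proof.* Where $g(U)-g(V)$ is nonzero, it has the sign of $U-V$. Since the second marginal of $\sigma$ vanishes, the integral equals
$$\int\big(g(U)-g(V)\big)\,d\sigma=\int g(U)\,d(\mu'-\mu)\le\eta.\qquad\square$$

In particular, for any half-line, the pairs for which exactly one of $U,V$ belongs to it have $|\sigma|$-mass at most $\eta$. We say that the half-line *separates* these pairs.

**Lemma 8 (product part).** *The total mass of $\omega$ is at most $4\eta/\kappa$.*

*Proof.* Let $M$ be the mass of $\xi\otimes\zeta'$. Under the normalized measure, $U$ and $V$ are independent. Put $D=\eta/(\kappa M)$, and let $u_0$ and $v_0$ be medians of $U$ and $V$.

Set $g(t)=\frac12\operatorname{sign}(t-v_0)$ for $t\ne v_0$, and choose $g(v_0)\in[-\frac12,\frac12]$ so that $\mathbb Eg(V)=0$. Lemma 7, (4) and independence give
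$$\begin{aligned}D&\ge\mathbb E\big[(U-V)(g(U)-g(V))\big]\\&=\tfrac12\mathbb E|U-v_0|+\tfrac12\mathbb E|V-v_0|-\mathbb E[V-v_0]\,\mathbb Eg(U)\ \ge\ \tfrac12\mathbb E|U-v_0|.\end{aligned}$$
Symmetrically, $\mathbb E|V-u_0|\le2D$. A median minimizes the mean absolute deviation, so
$$\mathbb E|U-V|\le\mathbb E|U-v_0|+\mathbb E|V-v_0|\le\mathbb E|U-v_0|+\mathbb E|V-u_0|\le4D.$$
Multiplying by $M$ proves the claim. $\square$

**Lemma 9 (partition).** *For an interval $J$, let $\rho=\omega(U,V\in J)$. Then*
$$|\sigma|(U,V\in J)\le6\,\eta^{2/3}\rho^{1/3}.$$

*Proof.* By (4) we may assume $\rho>0$. Restrict $\xi\otimes\zeta'$ to $\{U,V\in J\}$ and let $M$ be the mass of the restriction. Let $P$ and $Q$ be the laws of $U$ and $V$ under its normalization, with distribution functions $F$ and $G$. Put $R=(P+Q)/2$ and $\Gamma=(F+G)/2$. Then
$$\frac{\rho}{M}=\int\big[F(1-G)+G(1-F)\big]\,dt\ \ge\ 2\int\Gamma(1-\Gamma)\,dt,\tag{5}$$
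because the integrands differ by $(F-G)^2/2$.

Fix an integer $N\ge1$ and put $\vartheta=\arcsin(1)/N$ and $p_j=\sin^2(j\vartheta)$. Let $t_j=\inf\{t:\Gamma(t)\ge p_j\}$ for $0<j<N$, with $t_0=-\infty$ and $t_N=\infty$. Let $I_j=(t_{j-1},t_j)$.

For $0\le p\le w\le q\le1$, the arithmetic–geometric mean inequality gives
$$\begin{aligned}(q-w)(w-p)&=w(1-w)\big[q(1-p)+p(1-q)\big]-pq(1-w)^2-(1-p)(1-q)w^2\\&\le w(1-w)\Big(\sqrt{q(1-p)}-\sqrt{p(1-q)}\Big)^2.\end{aligned}$$
For $p=p_{j-1}$ and $q=p_j$, the last square equals $\sin^2\vartheta$. Hence
$$\iint_{I_j^2}|u-v|\,dR\,dR\le2\int_{I_j}(\Gamma-p_{j-1})(p_j-\Gamma)\,dt\le2\sin^2\vartheta\int_{I_j}\Gamma(1-\Gamma)\,dt.$$
We also have $P\otimes Q+Q\otimes P\le4R\otimes R$. By (5), the pairs with $U,V\in J$ lying in a common $I_j$ therefore have $\omega$-mass at most $2\rho\sin^2\vartheta\le5\rho/N^2$.

Every other pair with $U\ne V$ is separated by one of the half-lines $(t_j,\infty)$ or $[t_j,\infty)$, $0<j<N$. By Lemma 7 and (4),
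$$|\sigma|(U,V\in J)\le2(N-1)\eta+5\rho/N^2.$$
Take $N=\lceil(5\rho/\eta)^{1/3}\rceil$ and use $3\cdot5^{1/3}<6$. $\square$

**Lemma 10 (cross-ratio).** *For $0<a<b$,*
$$\omega(U,V\le a)\;\omega(U,V\ge b)\le\frac{a}{b-a}\Big(\frac{\eta}{2\kappa}\Big)^2.$$

*Proof.* If $u_1,v_1\in[0,a]$ and $u_2,v_2\ge b$, then
$$|u_1-v_1|\,|u_2-v_2|\le\frac a{b-a}\,(v_2-u_1)(u_2-v_1).$$
To see this, assume by symmetry that $u_2\ge v_2$. Then use $|u_1-v_1|\le a$, $u_2-v_2\le u_2-v_1$ and $b-a\le v_2-u_1$.

Integrate the inequality against two copies of $\xi\otimes\zeta'$ and exchange the two $y$-variables. The left side of the claim is then at most
$$\frac a{b-a}\;\omega(U\le a,\,V\ge b)\;\omega(U\ge b,\,V\le a).$$
The last two factors sum to at most $\eta/\kappa$, by (4) and Lemma 7 for the half-line $(a,\infty)$. $\square$

The last lemma turns approximate plans into exact ones.

**Lemma 11 (correction).** *Let $0\le k^0\le k$, and let $\xi,\zeta$ be finitely supported measures. Suppose that $\bar\pi=k^0\,\xi\otimes\zeta$ is a probability measure with second marginal $\nu$. Then there is $\tilde\mu$ such that*
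$$\|\pi_{\tilde\mu,\nu}-\bar\pi\|_{\rm TV}\le\int(k-k^0)\,d(\xi\otimes\zeta).$$

*Proof.* Put $\tilde\zeta(y)=\nu(y)/\int k(x,y)\,\xi(dx)$, so that $\tilde\zeta\le\zeta$. The measure $\tilde\pi=k\,\xi\otimes\tilde\zeta$ has second marginal $\nu$ and is an E-ROBOT plan by Proposition 1. Moreover, $\tilde\pi-\bar\pi\le(k-k^0)\,\xi\otimes\zeta$. The distance between two probability measures is the mass of the positive part of their difference. $\square$

We call the integral in Lemma 11 the *defect* of $\bar\pi$.

### A.2 Proof of Theorem 2

On $O$ we have $k=\kappa$. By Lemma 8, $|\sigma|(O)=\kappa\,\omega(O)\le4\eta$, which is the first claim.

The first marginals of the two flagged parts are $o\mu$ and $o'\mu'$. Since $0\le o,o'\le1$,
$$|o'-o|\,(\mu\wedge\mu')\le|o'\mu'-o\mu|+|\mu'-\mu|.$$
The right side has mass at most $4\eta+2\eta$. $\square$

### A.3 Proof of Theorem 3

Write $\Lambda=\Lambda(\eta)$ and $\beta=\beta(\eta)$, so that $e^\Lambda-1=\eta^3/\kappa^2$.

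**Upper bound.** Put $\rho=1/(2\sqrt\eta)$. If $\omega$ has mass at most $\rho$, Lemma 9 gives $\|\sigma\|_{\rm TV}\le3\sqrt\eta$. Otherwise, let
$$a=\inf\{t:\omega(U,V\le t)\ge\rho\}\in(0,\infty),\qquad b=ae^\Lambda.$$
Then $\omega(U,V<a)\le\rho\le\omega(U,V\le a)$, and Lemma 10 yields
$$\omega(U,V\ge b)\le\frac1\rho\cdot\frac{\kappa^2}{\eta^3}\cdot\frac{\eta^2}{4\kappa^2}=\rho.$$

Let $E=\{U,V\in[a,b]\}$. A pair outside $E$ has both values below $a$, or has both above $b$, or is separated by $[a,\infty)$ or $(b,\infty)$. Lemmas 7 and 9 give
$$|\sigma|(E^c)\le12\,\eta^{2/3}\rho^{1/3}+2\eta\le12\sqrt\eta.\tag{6}$$

Next, apply Lemma 7 to the function equal to $\Lambda^{-1}\ln(t/a)$ on $[a,b]$, to $0$ below $a$, and to $1$ above $b$. This gives
$$\int_E|\ln(U/V)|\,d|\sigma|\le\eta\Lambda.$$
Let $\hat\pi=(\pi+\pi')/2$ and $\tau=|U-V|/(U+V)$. Then $|\sigma|=2\tau\hat\pi$, and $|\ln(U/V)|=2\operatorname{artanh}\tau$ on $E$. The last display becomes $\int h(\tau\mathbf 1_E)\,d\hat\pi\le\eta\Lambda/4$. By Jensen's inequality,
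$$\tfrac12|\sigma|(E)=\int\tau\mathbf 1_E\,d\hat\pi\le\beta.$$
Together with (6), this proves $B(\eta)\le\beta+6\sqrt\eta$.

**Lower bound.** Rescale space so that $\varepsilon=1$, and work on a line. Let $k^0(x,y)=e^{-|x-y|}$, so that $0\le k-k^0\le\kappa$.

*Step 1: two chains with opposite drifts.* Fix an integer $n\ge1$ and numbers $0<\theta<r$ with $q=e^{-2(r-\theta)}\le1/2$. Let $J$ be uniform on $\{1,3,\dots,2n-1\}$. Let $S$ be an independent odd integer with
$$\mathbb P(S=s)=Z^{-1}e^{\theta s-r|s|},$$
where the normalizing constant satisfies $Z\ge2e^{-r}$. Put $I=\min\{\max\{J+S,0\},2n\}$. Let $\bar\pi$ be the law of $(rI,rJ)$, with marginals $\bar\mu$ and $\nu$.

Summing the geometric tails at the two ends shows that $\bar\pi=k^0\,\xi\otimes\zeta$, where
$$\xi(ri)=w_ie^{\theta i}\quad(i=0,2,\dots,2n),\qquad \zeta(rj)=\frac{e^{-\theta j}}{nZ}\quad(j=1,3,\dots,2n-1).$$
Here $w_0=(1-e^{-2r-2\theta})^{-1}$, $w_{2n}=(1-q)^{-1}$, and $w_i=1$ otherwise. The masses of $\xi$ and $\zeta$ are at most $4ne^{2n\theta}$ and $e^r/2$. Thus the defect is at most
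$$\Delta=2n\kappa\,e^{r+2n\theta}.$$

Define $\bar\pi'$ and $\bar\mu'$ in the same way, with $-S$ in place of $S$. This is the mirror image of $\bar\pi$, so it has the same second marginal and the same defect. Lemma 11 gives E-ROBOT plans $\pi=\pi_{\mu,\nu}$ and $\pi'=\pi_{\mu',\nu}$ within $\Delta$ of $\bar\pi$ and $\bar\pi'$ respectively.

*Step 2: the plans are far apart and the sources are close.* We have $\mathbb E[\operatorname{sign}S\mid|S|]=\tanh(\theta|S|)$, and $I>J$ exactly when $S>0$. Comparing the masses of $\{x>y\}$ gives
$$\|\pi'-\pi\|_{\rm TV}\ge\tanh\theta-2\Delta.\tag{7}$$

Given $|S|=m$, the laws of $J+S$ and $J-S$ differ by $\tanh(\theta m)$ times the difference between the laws of $J+m$ and $J-m$. The latter two laws are at distance at most $m/n$. Clipping does not increase total variation, and $\tanh(\theta m)\le m\tanh\theta$. Hence
$$\|\bar\mu'-\bar\mu\|_{\rm TV}\le\frac{\tanh\theta}{n}\,\mathbb ES^2.$$
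Also $\mathbb P(|S|=2m+1)\le q^m\,\mathbb P(|S|=1)$, so
$$\mathbb ES^2\le1+\sum_{m\ge1}4m(m+1)q^m=1+\frac{8q}{(1-q)^3}.$$
Consequently,
$$\|\mu'-\mu\|_{\rm TV}\le\frac{\tanh\theta}{n}\Big(1+\frac{8q}{(1-q)^3}\Big)+2\Delta.\tag{8}$$

*Step 3: choice of parameters.* There is nothing to prove if $\beta\le6\sqrt\eta$. Otherwise put $t=\sqrt\eta/\beta<1/6$ and
$$n=\Big\lceil\frac{(1+t)\beta}{\eta}\Big\rceil,\qquad\theta=(1-4t)\operatorname{artanh}\beta,\qquad r=\theta+\frac1t.$$
From $\beta^2\le h(\beta)=\eta\Lambda/4$ we get $\Lambda\ge4/t^2$. From $\beta/\eta\ge1/t^2$ we get $n+\frac12\le(1+2t)\beta/\eta$. Therefore
$$r+2n\theta=\frac1t+(2n+1)\theta\le\frac1t+(1-2t)\frac\Lambda2\le\frac\Lambda2-\frac3t.$$
Moreover, $n\le2/(t\sqrt\eta)$ and $\kappa=\eta^{3/2}(e^\Lambda-1)^{-1/2}\le2\eta^{3/2}e^{-\Lambda/2}$. Since $t<1/6$ and $q=e^{-2/t}$, it follows that
$$\Delta\le8\eta\,t^{-1}e^{-3/t}\le\frac{t\eta}6,\qquad\frac{8q}{(1-q)^3}\le\frac t3.$$

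Now (8) gives
$$\|\mu'-\mu\|_{\rm TV}\le\eta\Big(\frac{1+t/3}{1+t}+\frac t3\Big)\le\eta.$$
By (7) and the concavity of $\tanh$ on $[0,\infty)$,
$$B(\eta)\ge(1-4t)\beta-\frac{t\eta}3\ge\beta-5\sqrt\eta.\qquad\square$$

### A.4 Proof of Corollary 4

Put $w=\eta\kappa^{-2/3}$ and $A=\min\{1,\sqrt{\eta\ln(1+w)}\}$, so that $\Lambda(\eta)=\ln(1+w^3)$.

Lemmas 8 and 9 give $B(\eta)\le5\eta\kappa^{-1/3}=5\sqrt{\eta w}$, which is $O(A)$ when $w\le1$. When $w\ge1$, the upper bound follows from Theorem 3, (3) and $B\le1$.

For the lower bound, let $\eta_0=48^{-2}$ and define $w_0$ by $\ln(1+w_0^3)=48^2$. If $\eta>\eta_0$, then $B(\eta)\ge\eta\ge\eta_0A$. If $\eta\le\eta_0$ and $w\ge w_0$, Theorem 3 and (3) give
$$B(\eta)\ge\tfrac18\min\{1,\sqrt{\eta\Lambda(\eta)}\}\ge\max\{A/8,\ 6\sqrt\eta\}.\tag{9}$$

It remains to treat $w<w_0$. Here we use $A\le\eta\kappa^{-1/3}$ and put $\eta_1=w_0\kappa^{2/3}>\eta$. If $\eta_1>\eta_0$, then $\kappa^{-1/3}$ is bounded by an absolute constant and $B(\eta)\ge\eta$ suffices.

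Otherwise, dividing the segment between two sources into equal parts shows that $B(\eta_1)\le\lceil\eta_1/\eta\rceil B(\eta)$. Applying (9) at $\eta_1$, we obtain
$$B(\eta)\ge\frac{\eta}{2\eta_1}\,6\sqrt{\eta_1}=\frac{3}{\sqrt{w_0}}\,\eta\kappa^{-1/3}\ge\frac{3A}{\sqrt{w_0}}.\qquad\square$$

### A.5 Proof of Corollary 5

For $\eta=x\varepsilon/\lambda$, we have $\eta\to0$ and $\eta\Lambda(\eta)/4\to x$. Theorem 3 gives the first claim.

If $0<x<h(b)<x'$, then eventually $B(x\varepsilon/\lambda)<b<B(x'\varepsilon/\lambda)$. Since $B$ is nondecreasing, $x\le\lambda\eta^*(b)/\varepsilon\le x'$ eventually. Let $x$ and $x'$ tend to $h(b)$. $\square$

### A.6 Proof of Theorem 6

Rescale so that $\varepsilon=1$. Then $L=2\lambda$ and $\eta L\to\infty$. All statements below hold once $\eta L$ is large enough. Put
$$s=(\eta L)^{1/3},\qquad n=\lceil s/\eta\rceil,\qquad p=\frac1{1+e^s},\qquad\ell=3\ln L,\qquad r=L-(2n+1)s-2\ell.$$
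Since $ns\le2L/s$, we have $n/L\to0$ and $r/L\to1$.

*Step 1: the marginals.* Place points $x_0<y_0<x_1<\dots<x_n<y_n$ with gaps
$$x_i-y_{i-1}=r\quad(i\ge1),\qquad y_i-x_i=r+s\quad(i<n),\qquad y_n-x_n=r+s+\ell.$$
Every gap lies in $[r,L)$. Nonadjacent pairs $(x_i,y_j)$ are at distance at least $3r>L$, so they belong to $O$.

Define $\mu$ on $\{x_0,\dots,x_n\}$ by
$$\mu\{x_0,\dots,x_i\}=m_i=(1+\gamma)^{i-n},\qquad\gamma=\frac{\eta}{(1-\eta)(1-p)-p}\ge\eta.$$
Then $\mu\{x_i\}=\gamma m_{i-1}$ for $i\ge1$, and $m_0\le1/(n\eta)\to0$. We introduce two couplings, both of which send $x_0$ to $y_0$.

- $\bar\pi$ has source $\mu$. For $i\ge1$, it sends $x_i$ to $y_{i-1}$ with probability $p$ and to $y_i$ otherwise.
- $\bar\pi'$ has source $\mu'$. For $i\ge1$, it sends $x_i$ to $y_{i-1}$ with probability $1-p$ and to $y_i$ otherwise. It sends $z$ to $y_n$.

For $1\le i\le n$, their second marginals give the set $\{y_0,\dots,y_{i-1}\}$ the masses
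$$m_{i-1}(1+p\gamma)\qquad\text{and}\qquad(1-\eta)\,m_{i-1}\big(1+(1-p)\gamma\big).$$
These agree by the choice of $\gamma$. We let $\nu$ be the common second marginal.

*Step 2: the couplings are nearly optimal.* Let $k^0=k$ on adjacent pairs and on $(z,y_n)$, and let $k^0=0$ elsewhere. Set
$$\zeta(y_i)=e^{2si},\quad\zeta'(y_i)=1\quad(i<n),\qquad\zeta(y_n)=e^{2sn+\ell},\quad\zeta'(y_n)=e^\ell.$$
At each $x_i$ with $i\ge1$, the weights $k^0\zeta$ give right-to-left odds $e^s=(1-p)/p$, and the weights $k^0\zeta'$ give odds $e^{-s}$. Hence $\bar\pi=k^0\,\xi\otimes\zeta$ and $\bar\pi'=k^0\,\xi'\otimes\zeta'$ for suitable $\xi,\xi'$, with
$$\xi(x_i),\ \xi'(x_i)\le e^{r+s}\mu\{x_i\},\qquad\xi'(z)=\eta e^{-\ell}/\kappa.$$
Each defect is therefore at most
$$\kappa e^{r+s}(n+1)e^{2sn+\ell}+\eta ne^{-\ell}\le(2n+1)L^{-3}\le L^{-2}.$$

Lemma 11 gives an exact plan within $L^{-2}$ of $\bar\pi$. Its target is $\nu$ and its source is within $L^{-2}$ of $\mu$. Theorems 2 and 3 and (3) then imply
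$$\|\pi-\bar\pi\|_{\rm TV}\le L^{-2}+B(L^{-2})=O(L^{-1/2}),\qquad\|(\pi-\bar\pi)|_O\|_{\rm TV}\le3L^{-2}.\tag{10}$$
The same estimates hold for $\pi'-\bar\pi'$.

*Step 3: conclusions.* We have $o'(z)=1$ by the choice of $z$. Neither $\bar\pi$ nor $\bar\pi'$ flags any clean mass. By (10), each of $\pi$ and $\pi'$ flags clean mass at most $6L^{-2}$. Since $1-\eta\ge1/2$, this proves (i).

The set $\{(x_i,y_i):0\le i\le n\}$ has $\bar\pi$-mass at least $1-p$ and $\bar\pi'$-mass at most $m_0+p$. Together with (10), this proves (ii).

For (iii), we split $\int|y-x-L|\,d\pi$ into three parts.

- Adjacent pairs with $y>x$ contribute at most $L-r=o(L)$.
- Adjacent pairs with $y<x$ have vanishing mass by (10), and the integrand is at most $2L$ on them.
- Nonadjacent pairs contribute at most $(2n+2)L\cdot6L^{-2}\to0$.

By Jensen's inequality, $\int|T(x)-x-L|\,d\mu=o(L)$. The same argument on the clean rows of $\pi'$, with left and right exchanged, gives $\int|T'(x)-x+L|\,d\mu=o(L)$. Therefore $\int|T'-T|\,d\mu\sim2L=4\lambda$. $\square$
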